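# Completeness with infinitely divisible errors in nonparametric instrumental problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completeness, for all integrable functions and in any dimension, in the model $X_0=\mu(\nu(Z)+\varepsilon)$, where $\varepsilon$ is infinitely divisible and independent of $Z$. Suppose that the Lévy measure of $\varepsilon$ is absolutely continuous. Then completeness holds whenever $\nu(Z)$ has a density at least $c\exp(-|v|p(|v|))$, with $p\ge1$ nondecreasing and $\int^\infty dr/p(r)=\infty$. A normal index is an example. The integral condition is sharp. If $\mu$ is the identity and the density has this form, the condition is also necessary for every such nonconstant error that has no Gaussian part, has all exponential moments and satisfies a logarithmic condition on its small jumps. Any index with a positive density suffices if such an error has a nonsingular Gaussian part. It also suffices for every infinitely divisible error whose radial Lévy densities have exponential lower bounds, which covers all multivariate stable laws.

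## 1 Introduction

A random vector $X$ is called complete for a random vector $Z$ when every measurable real function $h$ with $\mathbb E|h(X)|<\infty$ satisfies

$$\mathbb E[h(X)\mid Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.}\tag{1.1}$$

Weaker notions arise when $h$ is restricted to be bounded, polynomially bounded or square integrable. Property (1.1) identifies a nonparametric instrumental regression without any prior bound on the structural function (Newey and Powell, 2003). Since completeness cannot be tested in general (Canay et al., 2013), primitive conditions are needed.

D'Haultfœuille (2011, theorem 2.1) gives such conditions when the regressor is a function of $\nu(Z)+\varepsilon$, with $\varepsilon$ independent of $Z$ and $\nu(Z)$ continuously distributed with full support. He assumes that $\varepsilon$ has a continuous density $f$, and a characteristic function that is zero-free and smooth outside a finite set. This yields bounded completeness, and its polynomial version under moment and growth conditions. For (1.1) itself, the third part of his theorem, which rests on Mattner (1992), requires that $\varepsilon$ be Gaussian or that

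$$f(x+y)\le C(1+|x|^2)^k f(y)\qquad\text{for all }x,y.\tag{1.2}$$

Condition (1.2) excludes every density that vanishes somewhere or decays faster than all powers.

The weaker notions are by now much better understood than (1.1). The Wiener–Beurling theorem deals with functions of subexponential growth without any smoothness condition (see Berger et al., 2024, theorem 4.1). Andrews (2017) and Hu and Shiu (2018) give results for square integrable functions, and Hu and Shiu (2021) base a test on the zeros of the characteristic function. For all integrable functions, the closest results concern location families. They include the inversion theory of Hirschman and Widder (1955), which covers Laplace, logistic and Gumbel errors, the work of Isenbeck and Rüschendorf (1992), and Mattner's (1992) theorem with its application to symmetric stable laws. In the opposite direction, Mattner (1993) shows that non-normal laws with very light tails generate incomplete families. No non-normal infinitely divisible law has tails that light (Sato, 1999, theorem 26.1).

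This paper establishes (1.1) for large classes of infinitely divisible errors, in any dimension and without (1.2). When the Lévy measure is absolutely continuous, a nondegenerate normal index is always enough. More generally, it suffices that the reciprocal of the density of the index satisfy the growth condition found by Täcklind (1936) for uniqueness in the heat equation. We show that this condition cannot be weakened. We also give two conditions on the error under which the tails of the index are irrelevant. For scalar errors with monotone Lévy densities and regular large and small jumps, one of these two must hold if (1.1) is to be valid for every index with a positive density.

Section two states the results, and section three applies them to instrumental regression. Section four lists what remains open. The proofs are in section five.

## 2 Main results

Write $X=(X_0,W)$ and $Z=(Z_0,W)$, where $W$ collects the common components. The model is

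$$X_0=\mu(V+\varepsilon),\qquad V=\nu(Z)\in\mathbb R^d,\tag{2.1}$$

with $\mu$ and $\nu$ measurable. All assumptions are understood conditionally on $W=w$, for almost every $w$, and the constants, functions and measures in them may depend on $w$. The Euclidean norm is denoted by $|\cdot|$.

**A1.** $\varepsilon$ is independent of $Z_0$.

**A2.** $\varepsilon$ is infinitely divisible, with Gaussian covariance $\Sigma$ and Lévy measure $\Lambda$:
$$\log\mathbb E e^{i\tau\cdot\varepsilon}=i\tau\cdot b-\tfrac12\tau'\Sigma\tau+\int\big(e^{i\tau\cdot y}-1-i\tau\cdot y\,1_{|y|\le1}\big)\Lambda(dy).$$

Under A2 the error is made of a normal term and independent jumps, and its characteristic function has no real zero. It need not have a density or any moment. We combine A1 and A2 with some of the following conditions, where $\Lambda_{ac}$ is the absolutely continuous part of $\Lambda$.

**A3.** $\Lambda$ is concentrated on the interior $O$ of the convex hull of $\{0\}\cup\operatorname{supp}\Lambda_{ac}$.

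**A4.** $V$ has a density $q$ with $q(v)\ge c\exp(-|v|p(|v|))$, where $c>0$, $p\ge1$ is nondecreasing and
$$\int_0^\infty\frac{dr}{p(r)}=\infty.\tag{2.2}$$

**A5.** $\Lambda(B)=\int\!\int_0^\infty1_B(r\theta)\ell(\theta,r)\,dr\,\lambda(d\theta)$ for a finite measure $\lambda$ on the unit sphere and a measurable function $\ell$. For $\lambda$-almost every $\theta$ there is $b_\theta>0$ such that $\ell(\theta,r)\ge b_\theta^{-1}e^{-b_\theta r}$ for almost all $r>0$.

Assumption A3 holds for every absolutely continuous Lévy measure, because the boundary of a convex set is Lebesgue-null. It therefore holds for all scalar self-decomposable errors (Sato, 1999, corollary 15.11). It also allows an arbitrary singular part when $O=\mathbb R^d$.

Assumption A4 holds for nondegenerate normal indices. It even allows densities as small as $\exp(-C|v|^2\log|v|)$ at infinity.

Assumption A5 holds whenever the radial densities are completely monotone, that is, on the Goldie–Steutel–Bondesson class (Barndorff-Nielsen et al., 2006). This class contains all stable laws on $\mathbb R^d$, whatever their spectral measure. For $d=1$ it contains the gamma, lognormal, Pareto, inverse Gaussian, Laplace, logistic, Gumbel, Student and generalized hyperbolic laws (Bondesson, 1992). Most of these violate (1.2).

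**Theorem 2.1** *Suppose that (2.1), A1 and A2 hold. Then $X$ is complete for $Z$ in each of the following cases:*

*1) A3 and A4 hold;*

*2) A3 holds, $\Sigma$ is nonsingular, and the law of $V$ is not singular with respect to Lebesgue measure;*

*3) A5 holds and $V$ has an almost everywhere positive density.*

Part 2 requires no large support condition.

The proof removes the jumps of $\varepsilon$ from the equation $\mathbb E g(v+\varepsilon)=0$, one finite piece of $\Lambda$ at a time, and ends with martingale convergence. Formally, a piece is removed by applying the inverse of a compound Poisson convolution. The difficulty is that integrability of $g$ does not make the resulting series converge. Under A5, it converges because an extra jump can be absorbed into those already present. Under A3 and A4, longer absolutely continuous jumps damp the high frequencies of $g$. A Phragmén–Lindelöf argument, in which (2.2) is used, then carries this gain over to the low frequencies.

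A3 cannot simply be dropped from parts 1 and 2, as a variant of the moment example of Stieltjes (1894) shows. Let $X=V+\zeta+J$, with independent terms, $V$ and $\zeta$ standard normal and $J$ Poisson with mean one. Put
$$\gamma_n=\int_{\mathbb R}\exp(n\sigma-e^\sigma-2\sigma^2)\sin(8\pi\sigma)\,d\sigma,\qquad h(x)=\gamma_{\lfloor x\rfloor}.$$
Tonelli's theorem gives $\mathbb E|h(X)|\le\int e^{|\sigma|-\sigma^2}d\sigma<\infty$. For every integer $n$, we have $\mathbb E\gamma_{n+J}=e^{-1}\int e^{n\sigma-2\sigma^2}\sin(8\pi\sigma)d\sigma=0$, since the integrand is odd about $n/4$. Thus $\mathbb E[h(X)\mid V]=0$. But the $\gamma_n$, $n\ge0$, are the moments of a nonzero signed measure in the variable $e^\sigma$ that has an exponential moment. They cannot all vanish.

We next show that (2.2) is sharp. We use the condition

$$\int_{|y|<1}|y|^2\log(1/|y|)\,\Lambda(dy)<\infty,\tag{2.3}$$

which exceeds the defining property of a Lévy measure only by the logarithm.

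**Proposition 2.2** *Suppose that $X=V+\varepsilon$, that A1, A2 and (2.3) hold with $\Sigma=0$, and that $V$ has a positive density. Let $e$ be a unit vector such that $\Lambda\{y:e\cdot y>0\}>0$ and $\mathbb E\exp(\sigma\,e\cdot\varepsilon)<\infty$ for all $\sigma>0$. If*
$$\mathbb P(e\cdot V>r)\le C\exp(-rp(r))\qquad(r\ge0)$$
*for a nondecreasing $p\ge1$ with $\int_0^\infty dr/p(r)<\infty$, then $X$ is not complete for $Z$.*

Together, the two results give exact criteria, first on the instrument and then on the error.

**Corollary 2.3** *Suppose that $X=V+\varepsilon$, that A1, A2 and (2.3) hold, and that $\Lambda$ is absolutely continuous.*

*1) Assume that $\Sigma=0$, $\Lambda\neq0$ and $\varepsilon$ has all exponential moments. Let the density of $V$ lie between two positive multiples of $\exp(-|v|p(|v|))$, with $p\ge1$ nondecreasing. Then $X$ is complete for $Z$ if and only if (2.2) holds.*

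*2) Assume that $d=1$, that the density $\ell$ of $\Lambda$ is nonincreasing in $|x|$ on each half-line, and that the limits $b_\pm=-\lim_{x\to\infty}x^{-1}\log\ell(\pm x)$ exist in $[0,\infty]$. Then $X$ is complete for $Z$ for every index with a positive density if and only if either $\Sigma>0$, or $b_\pm<\infty$ on each half-line charged by $\Lambda$.*

For instance, let $\varepsilon$ be compound Poisson with nondegenerate normal jumps, and let $q(v)\propto\exp(-|v|^2\log^\kappa(e+|v|))$ with $\kappa\ge0$. Then (1.1) holds exactly when $\kappa\le1$.

Finally, the whole error need not be infinitely divisible, and the instrument need not enter additively.

**Proposition 2.4** *Let $X_0=\mu(U+\xi)$. Conditionally on $W$, suppose that $U$ is complete for $Z$ and has a density as in A4, and that $\xi$ is independent of $(U,Z)$ and satisfies A2 and A3. Then $X$ is complete for $Z$.*

Take $U=V+\zeta$, where $V$ and $\zeta$ satisfy the hypotheses of part 3 of D'Haultfœuille's theorem. That theorem makes $U$ complete for $Z$. The density of $\zeta$ has a Gaussian or inverse polynomial lower bound, so the density of $U$ satisfies A4. His conclusion, which is the case $\xi=0$, therefore survives the addition of any independent infinitely divisible noise with an absolutely continuous Lévy measure.

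## 3 Implications for the nonparametric instrumental regression

Consider the system

$$Y=\varphi(X)+\eta,\qquad X_0=\mu(\nu(Z)+\varepsilon),\qquad\mathbb E[\eta\mid Z]=0,\tag{3.1}$$

where $\varphi$ is only known to satisfy $\mathbb E|\varphi(X)|<\infty$.

**Proposition 3.1** *In (3.1), $\varphi$ is identified up to almost sure equality in each of the three cases of theorem 2.1. It is not identified under the conditions of proposition 2.2.*

No growth or monotonicity condition is placed on $\varphi$ or $\mu$. This matters for durations and counts, where $\mu(t)$ is $e^t$ or its integer part. Even a linear $\varphi$ then makes $\varphi\circ\mu$ grow exponentially, which is out of reach of the Wiener–Beurling theorem. With a nondegenerate normal index, identification holds in these models for every scalar self-decomposable error.

## 4 Conclusion

For infinitely divisible errors with absolutely continuous jumps, completeness does not require heavy tails. Täcklind's condition on the index suffices, and no weaker condition of the same form works for all these errors. The results stop short of a characterization of all error laws. In particular, we do not know whether small jumps that violate (2.3) can replace the Gaussian part in theorem 2.1. Part 2 of corollary 2.3 also leaves out Lévy densities whose exponential decay rate has no limit.

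## 5 Proofs

### 5.1 Preliminaries

We argue conditionally on $W=w$ and omit $w$. The letters $c,C$ denote positive constants that may change from line to line. For a finite measure $\alpha$ and $s=\sigma+i\tau\in\mathbb C^d$, write
$$\alpha g(v)=\int g(v+y)\,\alpha(dy),\qquad\hat\alpha(s)=\int e^{s\cdot y}\alpha(dy),\qquad\operatorname{Exp}(\alpha)=\sum_{n\ge0}\frac{\alpha^{*n}}{n!}.$$
By Tonelli's theorem, $g=0$ a.e. implies $\alpha|g|=0$ a.e.

Let $P$ be the law of $\varepsilon$ and let $g=h\circ\mu$. By A1, $\mathbb E[h(X)\mid Z]=Pg(V)$. When $V$ has a positive density $q$, it is therefore enough to prove

$$\int q\,P|g|<\infty\ \text{ and }\ Pg=0\text{ a.e.}\quad\Longrightarrow\quad g=0\text{ a.e.}\tag{5.1}$$

The first lemma is the classical completeness of the normal family.

**Lemma 5.1** *Let $\gamma$ be a normal law, and suppose that $\gamma|g|<\infty$ and $\gamma g=0$ on a set $S$. If $S$ has full measure, or if $\gamma$ is nonsingular and $S$ has positive measure, then $g=0$ a.e.*

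*Proof.* Let $\gamma$ be nonsingular. Up to a positive factor and a linear change of variable, $\gamma g$ is the Laplace transform of $g\,d\gamma$. It converges absolutely on the convex hull of $S$ and is analytic in its interior, where it vanishes on a set of positive measure. It thus vanishes throughout that interior, and $g=0$ a.e. For singular $\gamma$, apply this on almost every translate of the range of its covariance matrix. ∎

Suppose that $\Lambda=\sum_{n\ge1}\alpha_n$, with each $\alpha_n$ a finite measure. Define infinitely divisible laws $P_n$, with Lévy measures $\Lambda-\alpha_1-\dots-\alpha_n$, by
$$P_0=P,\qquad P_{n-1}=e^{-\alpha_n(\mathbb R^d)}\operatorname{Exp}(\alpha_n)*P_n.$$
Since $\operatorname{Exp}(\alpha_n)\ge\delta_0$, we have $P_n\le C_nP$.

**Lemma 5.2** *If $P|g|<\infty$ a.e. and $P_ng=0$ a.e. for every $n$, then $g=0$ a.e.*

*Proof.* Realize $\varepsilon$ as $\zeta+S$, with $S=\sum_n(Y_n-b_n)$. Here $\zeta$ has a normal law $\gamma$, $Y_n$ is compound Poisson with Lévy measure $\alpha_n$, these variables are independent, and $b_n=\int_{|y|\le1}y\,\alpha_n(dy)$. The series converges in law by the formula in A2, hence almost surely. For almost every $v$,
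$$\mathbb E[g(v+\varepsilon)\mid Y_1,\dots,Y_n]=P_ng(v+Y_1+\dots+Y_n)=0\quad\text{a.s.}$$
Martingale convergence gives $\gamma g(v+S)=0$ a.s., and also $\gamma|g|(v+S)<\infty$ a.s. By Fubini's theorem, $\gamma|g|<\infty$ and $\gamma g=0$ a.e. Lemma 5.1 concludes. ∎

**Lemma 5.3** *Let $Y$ be compound Poisson, with a Lévy measure $\alpha$ of mass $N$ carried by $\{|y|\le b\}$. Then $\mathbb P(|Y-\mathbb EY|\le Cb)\ge c(1+N)^{-d/2}$, where $c$ and $C$ depend only on $d$.*

*Proof.* Rescale so that $b=\epsilon\le1/4$, a constant to be chosen. Fix an even smooth $\chi\ge0$, supported in the unit ball and at least one on $\{|\tau|\le1/2\}$, whose Fourier transform $\mathcal F\chi$ is nonnegative. A multiple of the convolution square of a bump function will do. The transform of $\chi+\epsilon\nabla^2\chi$ is
$$(1-\epsilon|x|^2)\mathcal F\chi(x)\le C\,1\{|x|\le\epsilon^{-1/2}\}.$$
Let $Q(\tau)=\frac12\int(\tau\cdot y)^2\alpha(dy)$. For $|\tau|\le1$, the characteristic function of $Y-\mathbb EY$ equals $e^{-(1+\theta)Q}$ for some complex $\theta$ with $|\theta|\le\epsilon$. It therefore differs from $e^{-Q}$ by at most $2\epsilon e^{-Q/2}$. Integrating it against $\chi+\epsilon\nabla^2\chi$ gives
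$$C\,\mathbb P(|Y-\mathbb EY|\le\epsilon^{-1/2})\ge\int_{|\tau|\le1/2}e^{-Q}-C\epsilon\int_{|\tau|\le1}e^{-Q/2}\ge(1-2^dC\epsilon)\int_{|\tau|\le1/2}e^{-Q}.$$
Take $\epsilon$ small and use $Q(\tau)\le N|\tau|^2$. ∎

Call $\omega:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, its right derivative satisfies $\omega'\ge1$, and $\int_0^\infty dr/\omega'(r)=\infty$. If $\omega$ is admissible, so is $r\mapsto\omega(Cr+C)+C$ for $C\ge1$. Under A4, $q(v)\ge e^{-\omega(|v|)}$ for the admissible function $\omega(r)=C+\int_0^{2r}p$. A bound of this kind is preserved by linear changes of coordinates. We shall use twice the identity

$$\int_1^\infty(\sigma-a)^+\sigma^{-3}d\sigma=\frac1{2a}\qquad(a\ge1).\tag{5.2}$$

**Lemma 5.4** *Let $D=\{z\in\mathbb C:\operatorname{Re}z>0,\ \operatorname{Im}z>0,\ |z|>r_0\}$, with $r_0\in\{0,1\}$. Let $H$ be holomorphic in $D$, continuous on $\overline D$ and bounded on $\partial D$. Then $H$ is bounded in $D$ if either*

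*a) $H$ is integrable on $\partial D$ and $\int_{\partial D}H(z)e^{-\sigma z}dz=0$ for all $\sigma>0$; or*

*b) $r_0=1$ and $|H(z)|\le e^{\omega(\operatorname{Re}z)}$ for an admissible $\omega$.*

*Proof.* a) Let $I(u)=(2\pi i)^{-1}\int_{\partial D}H(z)(z-u)^{-1}dz$. For $\operatorname{Re}u<0$ we have $(z-u)^{-1}=\int_0^\infty e^{-\sigma(z-u)}d\sigma$, so $I(u)=0$. Hence $I=0$ outside $\overline D$.

Take a small disc $B$ centred on a straight part of $\partial D$, and split $I$ into the integrals over $\partial(D\setminus B)$ and $\partial(D\cap B)$. The first is holomorphic in $B$. The second equals $H$ in $D\cap B$ and zero in $B\setminus\overline D$. So the first vanishes in $B$, and $I=H$ in $D\cap B$, hence in $D$.

It follows that $|H|\le C/\operatorname{dist}(\cdot,\partial D)$. If $M_0>0$ bounds $|H|$ on $\partial D$, the function $\log^+(|H|/M_0)$, extended by zero, is subharmonic on $\mathbb C$. Its averages over unit discs are uniformly bounded, so it is bounded.

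b) The function $\Phi(s)=\int_{\partial D}z^{-2}H(z)e^{-sz}dz$ is bounded and continuous on the quadrant $\{\operatorname{Re}s\ge0\ge\operatorname{Im}s\}$ and holomorphic inside. For $\sigma>0$ and $r\ge1$, Cauchy's theorem lets us replace $D$ by $D\cap\{\operatorname{Re}z>r\}$. This gives $|\Phi(\sigma)|\le Ce^{\omega(r)-\sigma r}$. Minimizing over $r$,
$$\log|\Phi(\sigma)|\le C-\int_1^\infty(\sigma-\omega'(r))^+dr.$$
By (5.2), $\int_1^\infty\sigma^{-3}\log|\Phi(\sigma)|\,d\sigma=-\infty$.

A nonzero bounded holomorphic function $f$ on a half-plane, continuous up to the real boundary, satisfies $\int|\log|f(t)||(1+t^2)^{-1}dt<\infty$ (Koosis, 1988, section III.G). Applying this to $\Phi(\sqrt t)$ shows that $\Phi=0$. By a), $z^{-2}H$ is bounded. The ordinary Phragmén–Lindelöf principle then shows that $H$ is bounded. ∎

### 5.2 Theorem 2.1, parts 1 and 2

The next lemma removes one piece $\alpha$ of the Lévy measure with the help of another piece $\beta$.

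**Lemma 5.5** *Let $\delta\in(0,1)$ and $\tau_0=\delta/8$. Let $\alpha$ be a finite measure carried by*
$$\Delta=\Big\{x:\min_jx_j\ge\delta,\ \sum_jx_j\le1-\delta\Big\}.$$
*Let $\beta\ne0$ be a finite absolutely continuous measure with bounded support such that*

$$\hat\beta(\sigma)-\operatorname{Re}\hat\beta(\sigma+i\tau)\ge c\big(e^{\max_j\sigma_j}-1\big)\qquad(\sigma\in\mathbb R^d,\ |\tau|\ge\tau_0).\tag{5.3}$$

*Suppose that $\int e^{-\omega(|v|)}\operatorname{Exp}(\alpha+\beta)|G|(v)\,dv<\infty$ for an admissible $\omega$, and that $\operatorname{Exp}(\alpha+\beta)G=0$ a.e. Then $\operatorname{Exp}(\beta)G=0$ a.e.*

*Proof.* Fix $\psi\in C_c^\infty(\mathbb R^d)$, and let $K=\hat\alpha+\hat\beta$. For $t\in[0,1]$ and $u\in\mathbb R^d$, put
$$U_t(u)=\int\psi(v)\,[\operatorname{Exp}(t\alpha+\beta)G](u+v)\,dv.$$
We know that $U_1=0$. Since $\psi$ is arbitrary, it suffices to show that $U_0(0)=0$.

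*Step 1: an integral representation.* In the spirit of Ehrenpreis (1970), we construct a complex measure $m$ on $\mathbb C^d$ such that

$$U_t(u)=\int e^{t\hat\alpha(s)+\hat\beta(s)+s\cdot u}\,m(ds),\qquad\int e^{K(\sigma)+r|\sigma|}\,|m|(ds)\le Ce^{\omega(r+C)}\quad(r\ge0).\tag{5.4}$$

Let $f(x)=\int e^{-\omega(|x-y|)}\operatorname{Exp}(\alpha+\beta)(dy)$, so that $\int|G|f<\infty$. The law $e^{\sigma\cdot y-K(\sigma)}\operatorname{Exp}(\alpha+\beta)(dy)$ is compound Poisson, with mean $\nabla K(\sigma)$ and total intensity $K(\sigma)\le Ce^{C|\sigma|}$. By lemma 5.3, it gives mass at least $ce^{-C|\sigma|}$ to a ball of fixed radius $C_0$ around its mean. Hence, for all $x$ and $\sigma$,
$$f(x)\ge c\exp\big(K(\sigma)-\sigma\cdot x+\sigma\cdot v-\omega_1(v)-C|\sigma|\big),$$
where $v=x-\nabla K(\sigma)$ and $\omega_1(v)=\omega(|v|+C_0)$.

Let $\omega_1^*$ be the convex conjugate of $\omega_1$. The function $K+\omega_1^*$ is lower semicontinuous, strictly convex on its domain and superlinear. So $K(\sigma)+\omega_1^*(\sigma)-\sigma\cdot x$ has a unique minimizer $\sigma(x)$, which is continuous in $x$. At $\sigma=\sigma(x)$, the vector $v$ is a subgradient of $\omega_1^*$. Thus, for all $r\ge0$,
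$$\sigma\cdot v-\omega_1(v)=\omega_1^*(\sigma)\ge r|\sigma|-\omega(r+C_0).$$
Consequently,

$$\exp\big(K(\sigma)-\sigma\cdot x+r|\sigma|\big)\le Ce^{\omega(r+C)}f(x)\qquad(\sigma=\sigma(x),\ r\ge0).\tag{5.5}$$

Define $m$ as the image of $(2\pi)^{-d}G(x)\hat\psi(s)e^{-s\cdot x}\,dx\,d\tau$ under the map $(x,\tau)\mapsto s=\sigma(x)+i\tau$. Integration by parts gives $\int|\hat\psi(\sigma+i\tau)|d\tau\le Ce^{C|\sigma|}$, so (5.5) yields the bound in (5.4). For the identity in (5.4), write
$$U_t(u)=\int G(x)\,[\psi*\operatorname{Exp}(t\alpha+\beta)](x-u)\,dx,$$
and express the bracket by Laplace inversion along $\operatorname{Re}s=\sigma(x)$.

*Step 2: high frequencies.* Split $U_t=U_t^{\rm lo}+U_t^{\rm hi}$ according as $|\tau|\le\tau_0$ or $|\tau|>\tau_0$ in (5.4). Let $u\in[0,\infty)^d$ and $n=\sum_ju_j$. We have $t\operatorname{Re}\hat\alpha(s)\le\hat\alpha(\sigma)$ and $\sigma\cdot u\le n\max_j\sigma_j$. So (5.3) and (5.4) give, uniformly in $t$,

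$$|U_t^{\rm hi}(u)|\le C\sup_{a\in\mathbb R}\exp(na-ce^a)\le e^{C_1(1+n)}n^n.\tag{5.6}$$

Let $F=U_1^{\rm lo}$. Since $U_1=0$, $F$ also obeys the last bound in (5.6). By (5.4), $F$ extends to an entire function with

$$|F(x+iy)|\le C\exp\big(\omega(|x|+C)+\tau_0|y|\big).\tag{5.7}$$

*Step 3: combining the two bounds.* We claim that, if $n=\sum_jx_j>0$ and $\min_jx_j\ge\delta n/2$, then

$$|F(x+iy)|\le C^{1+n}n^ne^{|y|/2}\qquad\text{for all }y\in\mathbb R^d.\tag{5.8}$$

Choose $\theta\in(0,\pi/2)$ with $\tan\theta=1+2|y|/(\delta n)$, and set
$$a=\tfrac12\Big(\frac x{\cos\theta}+\frac y{\sin\theta}\Big),\qquad b=\tfrac12\Big(\frac x{\cos\theta}-\frac y{\sin\theta}\Big).$$
These vectors have positive coordinates, whose sums we call $A$ and $B$. Moreover,
$$ae^{i\theta}+be^{-i\theta}=x+iy,\qquad A+B=n/\cos\theta\le2n+2|y|/\delta.$$

On the first quadrant, consider the harmonic function
$$L(z)=\operatorname{Re}\big[z\log z+(C_1+1)z-i(\pi/2+\tau_0)z\big].$$
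It equals $r\log r+(C_1+1)r$ at $z=r>0$, and $\tau_0r$ at $z=ir$. Since $0\le(\pi/2-\arg z)\operatorname{Im}z\le\operatorname{Re}z$, it satisfies

$$-1\le L(z)-\tau_0\operatorname{Im}z\le(\log|z|+C_1+2)\operatorname{Re}z.\tag{5.9}$$

There is a function $H$, holomorphic in the quadrant and continuous on its closure minus the origin, with
$$|H(z)|=|F(az+b/z)|\exp\big(-L(Az)-L(B/\bar z)\big).$$
On the real half-axis, $|H|\le C$ by (5.6) and the inequality $(n_1+n_2)^{n_1+n_2}\le2^{n_1+n_2}n_1^{n_1}n_2^{n_2}$. On the imaginary half-axis, $az+b/z$ is purely imaginary, and $|H|\le C$ by (5.7). These two constants do not depend on $a$ or $b$.

For $|z|\ge1$, (5.7) and (5.9) give $|H(z)|\le C\exp\omega((A+B)\operatorname{Re}z+C)$. By lemma 5.4 b), $H$ is bounded there. The same argument applies to $\overline{H(1/\bar z)}$. So $H$ is bounded in the whole quadrant, and therefore bounded by its supremum on the two half-axes. At $z=e^{i\theta}$, (5.9) now gives
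$$\log|F(x+iy)|\le C(1+n)+n\log(A+B)+\tau_0(A+B).$$
Finally, $n\log(A+B)\le n\log(n/\tau_0)+\tau_0(A+B)$ and $2\tau_0(A+B)\le n+|y|/2$. This proves (5.8).

*Step 4: low frequencies.* If $|\tau|\le1$, then $|\tau\cdot y|\le1$ on $\Delta$, so $\operatorname{Re}\hat\alpha(s)\ge0$. On this tube, the function
$$\Xi_t(s)=e^{-(1-t)\hat\alpha(s)}\Big/\prod_j\cosh s_j$$
is thus holomorphic and bounded by $Ce^{-|\sigma|}$. Fourier inversion and a shift of contour give $\Xi_t(s)=\int\chi_t(y)e^{is\cdot y}dy$ for $|\tau|<1$, where $|\chi_t(y)|\le Ce^{-|y|}$ uniformly in $t$. Hence
$$U_t^{\rm lo}(x)=2^{-d}\sum_{\iota\in\{-1,1\}^d}\int\chi_t(y)F(x+\iota+iy)\,dy.$$
For large $k$ and $x\in k\Delta$, each $x+\iota$ meets the conditions of (5.8), with $n\le(1-\delta)k+d\le k$. Together with (5.6), this gives
$$\sup_{t\in[0,1]}\ \sup_{x\in k\Delta}|U_t(x)|\le C^kk^{(1-\delta)k}.$$

*Step 5: conclusion.* By (5.4), $t\mapsto U_t(0)$ is smooth on $[0,1]$, with $k$-th derivative $\int U_t\,d\alpha^{*k}$. All these derivatives vanish at $t=1$, and $\alpha^{*k}$ is carried by $k\Delta$. Taylor's formula at $t=1$ yields $|U_0(0)|\le C^kk^{(1-\delta)k}/k!$, which tends to zero. ∎

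**Part 1.** We prove (5.1). If $\Lambda=0$, lemma 5.1 applies, so assume $\Lambda\neq0$.

Every $y\in O\setminus\{0\}$ is interior to a set of the form
$$\Big\{\sum_jx_je_j:\min_jx_j\ge\delta,\ \sum_jx_j\le1-\delta\Big\},$$
where $e_1,\dots,e_d$ is a basis contained in $O$. Indeed, take the vertices of a small $(d-1)$-simplex orthogonal to $y$ with barycentre $ty$, where $t>1$ is close to one. So $O\setminus\{0\}$ has a countable partition into Borel sets $B_i$, each contained in such a set. Each $\Lambda(B_i)$ is finite.

Enumerate the measures $2^{-k}\Lambda|_{B_i}$, $i,k\ge1$, as $\alpha_1,\alpha_2,\dots$. By A3 their sum is $\Lambda$. For each $n$ there is $c_n>0$ with $\Lambda-\alpha_1-\dots-\alpha_n\ge c_n\Lambda$. By lemma 5.2, it suffices to show that $P_{n-1}g=0$ a.e. implies $P_ng=0$ a.e.

Choose coordinates in which the basis attached to $\alpha_n$ is the canonical one. Since each $e_j$ belongs to $O$, there are nonzero points $y_1,\dots,y_N$ of $\operatorname{supp}\Lambda_{ac}$ and a radius $0<r<\min_i|y_i|$ such that the convex hull of $0,y_1,\dots,y_N$ contains the closed balls of radius $r$ around the $e_j$. Let $\beta_i$ be the restriction of $(c_n/N)\Lambda_{ac}$ to the ball of radius $r$ around $y_i$, and let $\beta=\sum_i\beta_i$.

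By continuity and the Riemann–Lebesgue lemma, $\int(1-\cos\tau\cdot y)\beta_i(dy)\ge c$ for $|\tau|\ge\tau_0$. The left side of (5.3) is therefore at least $c\max_i\exp(\sigma\cdot y_i-r|\sigma|)$. If $\sigma_j>0$, the choice of the $y_i$ gives $\max_i\sigma\cdot y_i\ge\sigma_j+r|\sigma|$. So (5.3) holds.

Since $\beta\le c_n\Lambda$, we can write $P_n=\operatorname{Exp}(\beta)*R$ for a finite measure $R$. Put $G=Rg$. Then $\operatorname{Exp}(\alpha_n+\beta)|G|\le CP|g|$, and $\operatorname{Exp}(\alpha_n+\beta)G=CP_{n-1}g=0$ a.e. By A4, lemma 5.5 applies and gives $P_ng=\operatorname{Exp}(\beta)G=0$ a.e. ∎

**Part 2.** Write $P=\gamma*P'$, with $\gamma=N(0,\Sigma)$. The relations $\gamma(P'|g|)<\infty$ and $\gamma(P'g)=0$ hold almost surely at $V$, hence on a set of positive Lebesgue measure. By lemma 5.1, $P'g=0$ a.e. The convolution of $\gamma$ with the law of $V$ has a density $q'(v)\ge ce^{-C|v|^2}$, and $\int q'P'|g|=\mathbb E|h(X)|<\infty$. As $q'$ satisfies A4, implication (5.1) for the pair $(q',P')$ gives $g=0$ a.e. Since $V+\varepsilon$ has a density, $h(X)=0$ a.s. ∎

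### 5.3 Theorem 2.1, part 3

Fix $b,R>0$. For a unit vector $\theta$, let $E_\theta=\int_0^\infty\delta_{r\theta}e^{-br}dr$, and let $E_\theta^R$ be the same integral over $(0,R)$. For a finite measure $\pi$ on the sphere, of mass $|\pi|$, put $\Gamma=\int E_\theta\,\pi(d\theta)$ and $\Gamma_R=\int E^R_\theta\,\pi(d\theta)$.

**Lemma 5.6** *If $Re^{bdR}|\pi|\le1/2$, then $\Gamma_R*\operatorname{Exp}(\Gamma)\le(2d+1)\operatorname{Exp}(\Gamma)$.*

*Proof.* We use two classical devices, the maximal volume basis of Auerbach's lemma and the elimination step of Carathéodory's theorem.

Given $\theta_0,\dots,\theta_n$, call an index $i$ *exceptional* if $\theta_i$ cannot be written as $\sum_{l\ne i}c_l\theta_l$ with $\max_l|c_l|\le1$ and $\sum_l|c_l|\le d$. At most $d$ indices are exceptional. Indeed, choose among the $\theta_l$ a basis of their span with maximal volume. By Cramer's rule, the other vectors have coordinates in $[-1,1]$ in this basis.

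The measure $\Gamma_R*\Gamma^{*n}$ is the integral of $E^R_{\theta_0}*E_{\theta_1}*\dots*E_{\theta_n}$ with respect to $\pi^{\otimes(n+1)}$. Since $E^R_\theta\le E_\theta$, symmetry shows that the configurations in which $0$ is exceptional contribute at most $\frac d{n+1}\Gamma^{*(n+1)}$.

Suppose that $0$ is not exceptional, and set $c_0=-1$, so that $\sum_{l=0}^nc_l\theta_l=0$. Given radii $r\in(0,R)\times(0,\infty)^n$, let $t\in(0,R)$ be the first time at which a coordinate of $r'=r+tc$ vanishes. Let $j$ be the smallest index of such a coordinate. Then
$$\sum_lr'_l\theta_l=\sum_lr_l\theta_l,\qquad r'_0<R,\qquad e^{-b\sum_lr_l}\le e^{bdR}e^{-b\sum_lr_l'}.$$
For given $j$, the vector $r$ is a linear function of $(t,(r'_l)_{l\neq j})$, with Jacobian $|c_j|\in(0,1]$. Changing variables and integrating out $t$, we get
$$E^R_{\theta_0}*E_{\theta_1}*\dots*E_{\theta_n}\le Re^{bdR}\sum_{j=0}^nD_j,$$
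where $D_j$ is the convolution on the left with the factor of index $j$ omitted. Integration over the directions gives
$$\Gamma_R*\Gamma^{*n}\le\frac d{n+1}\Gamma^{*(n+1)}+\frac12\Gamma^{*n}+\frac n2\,\Gamma_R*\Gamma^{*(n-1)}.$$
Divide by $n!$ and sum over $n\ge0$ to obtain
$$\Gamma_R*\operatorname{Exp}(\Gamma)\le(d+\tfrac12)\operatorname{Exp}(\Gamma)+\tfrac12\Gamma_R*\operatorname{Exp}(\Gamma).$$
All these measures are finite, and the lemma follows. ∎

For integers $b\ge1$, let $\Theta_b$ be the measurable set of $\theta$ such that $\ell(\theta,r)\ge b^{-1}e^{-br}$ for almost all $r$. By A5, we can write $\Lambda=\sum_n\alpha_n$, where each $\alpha_n$ is the restriction of $\Lambda$ to a subset of
$$\{r\theta:\theta\in\Theta_b,\ r<R,\ \ell(\theta,r)\le R\}$$
for some integers $b$ and $R$.

Fix $n$, and let $\pi$ be a multiple of $\lambda|_{\Theta_b}$ so small that $\Gamma\le\Lambda$ and lemma 5.6 applies. Then $\alpha_n\le C\Gamma_R$, and $\operatorname{Exp}(\Gamma)$ is a convolution factor of $P$. Hence $\alpha_n*P\le CP$, and by iteration $\operatorname{Exp}(\alpha_n)*P\le e^CP$.

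In particular, $\operatorname{Exp}(\alpha_n)P_{n-1}|g|<\infty$ a.e. This absolute convergence justifies the identity
$$P_ng=e^{\alpha_n(\mathbb R^d)}\sum_{k\ge0}\frac{(-1)^k}{k!}\,\alpha_n^{*k}(P_{n-1}g)\quad\text{a.e.}$$
By induction, $P_ng=0$ a.e. for all $n$, and lemma 5.2 gives (5.1). ∎

### 5.4 Proposition 2.2

Put $V_1=e\cdot V$ and $\varepsilon_1=e\cdot\varepsilon$. On $\{\operatorname{Re}s\ge0\}$ we have $\mathbb E\exp(s\varepsilon_1)=\exp K(s)$, where $K$ is given by the Lévy–Khintchine formula (Sato, 1999, theorem 25.17). The function $K$ is continuous there and holomorphic inside. Since $\varepsilon_1$ has positive jumps, the formula shows that for some $a>0$,

$$K(\sigma)\ge c\exp(a\sigma)-C(1+\sigma)\qquad(\sigma\ge0).\tag{5.10}$$

Consider the nondecreasing function
$$\rho(r)=r^{3/2}+\log\mathbb E\exp(rV_1^+)+\int\min(2,r^2|y|^2)\,\Lambda(dy).$$
Because $\Sigma=0$, its last term is at least $-\operatorname{Re}K(ir)$. By (2.3), that term is integrable against $r^{-3}dr$ on $[1,\infty)$. The tail bound on $V_1$ gives
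$$\mathbb E\exp(rV_1^+)\le1+Cr\exp\Big(\sup_{x\ge0}x(r+1-p(x))\Big)\le1+Cr\exp\int_0^\infty(r+1-p(x))^+dx.$$
By (5.2) and the convergence of $\int dx/p(x)$, we conclude that $\int_1^\infty\rho(r)r^{-3}dr<\infty$.

Let $D$ be the open first quadrant and $n_j=\lceil\rho(2^{j+2})\rceil$, so that $\sum_jn_j4^{-j}<\infty$. Define
$$\Phi(s)=\prod_{j\ge0}(1-i4^{-j}s^2)^{-n_j}.$$
This function is holomorphic in $D$ and continuous on $\overline D$. Since $\operatorname{Re}(-is^2)\ge0$ there, each factor has modulus at most one. The $j$-th factor has modulus at most $4^{-n_j}$ when $|s|\ge2^{j+1}$. Hence
$$\exp(-C|s|^2)\le|\Phi(s)|\le C\exp(-\rho(|s|))\qquad(s\in\overline D).$$

Set
$$g(x)=\int_{\partial D}\exp(sx-K(s))\,\Phi(s)\,ds.$$
By (5.10) and the choice of $\rho$, the function $g$ is continuous and
$$\mathbb E|g(V_1+\varepsilon_1)|\le\int_0^\infty\mathbb E[\exp(\sigma V_1)]\,|\Phi(\sigma)|\,d\sigma+\int_0^\infty|\exp(-K(i\tau))\Phi(i\tau)|\,d\tau<\infty.$$
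For every $v$, the theorems of Fubini and Cauchy give $\mathbb Eg(v+\varepsilon_1)=\int_{\partial D}\exp(sv)\Phi(s)ds=0$.

It remains to show that $g$ is not identically zero. If it were, lemma 5.4 a) would make $\Phi\exp(-K)$ bounded in $D$. Then $\operatorname{Re}K(s)\ge-C(1+|s|^2)$ in $D$ and, by conjugation, in the right half-plane. Harnack's inequality in the disc $|s-\sigma|<\sigma$ would give
$$K(3\sigma/2)\le3K(\sigma)+C\sigma^2\qquad(\sigma\ge1).$$
So $K$ would grow at most polynomially along the sequence $(3/2)^k$, contradicting (5.10).

Since $e\cdot X$ has a positive density, the real or the imaginary part of $g(e\cdot X)$ violates (1.1). ∎

### 5.5 Corollary 2.3

In part 1, sufficiency is part 1 of theorem 2.1. For necessity, note that $\mathbb P(|V|>r)\le C\exp(-rp(r)/2)$. If (2.2) fails, proposition 2.2 applies with $\max(1,p/2)$ in place of $p$, in any direction $e$ with $\Lambda\{e\cdot y>0\}>0$.

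In part 2, if $\Sigma>0$, use part 2 of theorem 2.1. If $b_\pm$ is finite on each charged half-line, monotonicity of $\ell$ gives A5, and part 3 of the theorem applies. In the remaining case, $\Sigma=0$ and the limit is infinite on some charged half-line. All exponential moments of $\varepsilon$ in that direction are then finite (Sato, 1999, theorem 25.17). Proposition 2.2 shows that completeness fails for $q(v)\propto\exp(-|v|^3)$. ∎

### 5.6 Proposition 2.4

Let $P$ now be the law of $\xi$. The variable $Pg(U)$ is integrable, and independence gives $\mathbb E[Pg(U)\mid Z]=\mathbb E[h(X)\mid Z]=0$. Since $U$ is complete for $Z$, we get $Pg(U)=0$ a.s. Implication (5.1), established in part 1 of theorem 2.1, applies with the density of $U$ and yields $h(X)=0$ a.s. ∎

### 5.7 Proposition 3.1

Two candidates for $\varphi$ differ by an integrable $h$ with $\mathbb E[h(X)\mid Z]=0$. Under theorem 2.1, $h(X)=0$ a.s. Under proposition 2.2, a nonzero such $h$ exists, and the pair $(\varphi+h,\ \eta-h(X))$ satisfies (3.1) with the same observables. ∎
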